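# A Counting Proof of Uniqueness for Weighted Sparse Decomposition with Negative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sparse decomposition looks for a solution of $n$ underdetermined linear equations whose support has minimum total weight. Delfi et al. gave a tight uniqueness condition that allows negative weights, for solutions with at most $n-1$ nonzero entries. Their proof converts the problem to one with nonnegative weights and then runs the uniqueness argument for that case. This paper replaces both stages by a single count of the terms of one sum. The proof uses only the definitions, and needs no limit on the number of negative weights. An example shows that the sparsity assumption must cover the candidate solution, as it does in the original proof, and not only the minimizers.**

***Index Terms*—Weighted sparse decomposition, Negative weights, Uniqueness, Spark**

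## I. Introduction

A basic question in sparse signal processing is how to certify that a given decomposition of a signal is the best one. Let $\mathbf{A}$ be a real $n$ by $m$ matrix with $n<m$. The decompositions of a signal $\mathbf{b}$ over its columns are the solutions of

$$\mathbf{As}=\mathbf{b}. \tag{1}$$

Write $\|\mathbf{s}\|_0$ for the number of nonzero entries of $\mathbf{s}$, and $\sigma=\text{Spark}(\mathbf{A})$ for the least number of nonzero entries of a nonzero null vector of $\mathbf{A}$. Donoho and Elad [1] showed that two different solutions of (1) have at least $\sigma$ nonzero entries in total. Hence a solution with $\|\mathbf{s}\|_0<\sigma/2$ is the unique sparsest one (see [2] for an earlier form of this fact).

In [3], the $i$th column is given a weight $w_i$, and the problem becomes

$$P_{0,\mathbf{w}}:\ \min_{\mathbf{s}}\ \|\mathbf{s}\|_{0,\mathbf{w}}\triangleq\sum_{i:\,s_i\neq0}w_i\quad s.t.\quad \mathbf{As}=\mathbf{b}. \tag{2}$$

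Let $S_{\mathbf{w}}(k)$ be the least total weight of $k$ distinct indices. For positive weights, [3] shows that a solution of (1) with

$$\|\mathbf{s}\|_{0,\mathbf{w}}<\frac{S_{\mathbf{w}}(\sigma)}{2} \tag{3}$$

is the unique minimizer. A version of the Donoho–Elad result in which supports are weighed by a nonnegative measure is given in [4].

Delfi, Aziznejad, Amani, Babaie-Zadeh and Jutten [5, Theorem 1] found a uniqueness condition for weights of any sign, under a sparsity assumption. With negative weights, $\|\cdot\|_{0,\mathbf{w}}$ violates the triangle inequality. Their proof, the only earlier one known to us, restores that inequality by shifting the weights, and translates the condition to the shifted problem.

In this paper, we prove their theorem directly, with neither the shift nor the triangle inequality. The threshold is that of [5], and the idea of applying the spark to the difference of two solutions is that of [1]. Our contribution is the direct count, together with an example that settles how the sparsity assumption must be read.

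Section II states the theorem and compares the two proofs. Section III contains the example, and Section IV is the conclusion.

## II. Uniqueness

### A. Theory

Below, "solution" refers to (1) and "minimizer" refers to $P_{0,\mathbf{w}}$. The weights are arbitrary real numbers. Since $\|\cdot\|_{0,\mathbf{w}}$ takes finitely many values, a minimizer exists whenever a solution does. The assumptions of [5] are:

- H1: No more than $n$ weights are negative.
- H2: Every minimizer has at most $n-1$ nonzero entries.

Only H2 will be needed. With $w_{min}\triangleq\min_i w_i$, the threshold of [5] is

$$\tau\triangleq\frac{S_{\mathbf{w}}(\sigma)}{2}+|w_{min}|\left(\frac{\sigma}{2}-n+1\right). \tag{4}$$

**Theorem 1:** *Suppose that H2 holds and that $\mathbf{s}$ is a solution of (1) with*

$$\|\mathbf{s}\|_{0,\mathbf{w}}<\tau. \tag{5}$$

*Then $P_{0,\mathbf{w}}$ has exactly one minimizer. This minimizer is $\mathbf{s}$ if and only if $\|\mathbf{s}\|_0\le n-1$.*

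The appendix contains the proof.

*Remark 1:* In [5], H2 is worded for "the solution" of $P_{0,\mathbf{w}}$, and the conclusion is that $\mathbf{s}$ is the unique minimizer. The proof there applies the bound $n-1$ to the vectors assumed to satisfy (5), so it treats $\|\mathbf{s}\|_0\le n-1$ as part of H2. With this reading, Theorem 1 contains the theorem of [5] in full. If the bound is imposed on the minimizers alone, the statement of [5] is false (Section III). No valid case is lost by making the bound explicit: whenever H2 holds and $\mathbf{s}$ is the unique minimizer, $\mathbf{s}$ has at most $n-1$ nonzero entries.

*Remark 2:* The proof uses $n-1$ only as a bound on support sizes, and $|w_{min}|$ only as a number $\mu\ge0$ with $w_i\ge-\mu$ for all $i$. It therefore remains valid, word for word, with any integer $k\ge0$ in place of $n-1$ and any such $\mu$ in place of $|w_{min}|$. The threshold is then $S_{\mathbf{w}}(\sigma)/2+\mu(\sigma/2-k)$. For nonnegative weights, the choice $\mu=0$, $k=m$ makes the sparsity assumptions vacuous and gives (3). So one argument yields both conditions, although (3) is not a special case of (5), as [5] points out.

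### B. Comparison of the Proofs

The proof in [5] goes through the following steps:

1. It introduces the nonnegative weights $w_i'=w_i+|w_{min}|$.
2. It expresses $\|\cdot\|_{0,\mathbf{w}'}$ and $S_{\mathbf{w}'}$ through the original quantities.
3. It uses H2 to turn (5) into (3) for $\mathbf{w}'$, for each of two solutions.
4. It bounds the $\mathbf{w}'$-norm of their difference by the triangle inequality.
5. It converts this weighted bound to a bound on the number of nonzero entries, which contradicts the definition of the spark.

The present proof starts from the spark and never weighs the difference of the two solutions. It adds their two costs and reads $2\tau$ off that sum: $\sigma$ of the terms account for $S_{\mathbf{w}}(\sigma)$, and the other terms account for the multiple of $|w_{min}|$. Negative weights cause no difficulty in this count, so there is no auxiliary problem to construct or translate.

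## III. An Example

We take the system used in [5] to show tightness:

$$\mathbf{A}=\begin{bmatrix}1&1&0&0\\1&0&1&1\\0&1&1&0\end{bmatrix},\qquad \mathbf{b}=\begin{bmatrix}1\\2\\1\end{bmatrix}.$$

Its solutions are $\mathbf{s}(\alpha)=(\alpha,\,1-\alpha,\,\alpha,\,2-2\alpha)^T$ for $\alpha\in\mathbb{R}$. The null space of $\mathbf{A}$ is spanned by $(1,-1,1,-2)^T$, so $\sigma=4$. Since $n=3$, the threshold $\tau$ is half the sum of the four weights. Table I lists the cost of every solution for two weight vectors. H1 and H2 hold for both.

**TABLE I.** Values of $\|\mathbf{s}(\alpha)\|_{0,\mathbf{w}}$ and of the threshold

| $\mathbf{w}^T$ | $\alpha=1$ | $\alpha=0$ | $\alpha\notin\{0,1\}$ | $\tau$ |
|---|---|---|---|---|
| $(-4,-4,6,6)$ | $2$ | $2$ | $4$ | $2$ |
| $(-4,1,1,1)$ | $-3$ | $2$ | $-1$ | $-1/2$ |

The first row is the example of [5]. It has two minimizers of cost exactly $\tau$, so the inequality in (5) must be strict.

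In the second row, the only minimizer is $\mathbf{s}(1)=(1,0,1,0)^T$, which has $n-1$ nonzero entries. The solution $\mathbf{s}(2)=(2,-1,2,-2)^T$ also satisfies (5), because $-1<-1/2$, but it is not a minimizer. Hence the requirement $\|\mathbf{s}\|_0\le n-1$ cannot be removed from Theorem 1, even under H1.

## IV. Conclusion

The uniqueness condition of [5], for solutions with at most $n-1$ nonzero entries, was derived by counting the terms of one sum. The same count gives the condition of [3] for positive weights. It was also shown that the sparsity assumption on the candidate solution does not follow from the other hypotheses.

## Appendix

*Proof of Theorem 1:* Let $\mathbf{x}\ne\mathbf{y}$ be solutions with at most $n-1$ nonzero entries each. The sum

$$\|\mathbf{x}\|_{0,\mathbf{w}}+\|\mathbf{y}\|_{0,\mathbf{w}}=\sum_{i:\,x_i\ne0}w_i+\sum_{i:\,y_i\ne0}w_i$$

has at most $2n-2$ terms. At least $\sigma$ distinct indices occur in it, because $\mathbf{x}-\mathbf{y}$ is a nonzero null vector of $\mathbf{A}$. Choose $\sigma$ terms with distinct indices. They total at least $S_{\mathbf{w}}(\sigma)$, and every other term is at least $-|w_{min}|$. Therefore

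$$\|\mathbf{x}\|_{0,\mathbf{w}}+\|\mathbf{y}\|_{0,\mathbf{w}}\ \ge\ S_{\mathbf{w}}(\sigma)-(2n-2-\sigma)|w_{min}|\ =\ 2\tau.$$

So at most one solution has both cost below $\tau$ and at most $n-1$ nonzero entries. Every minimizer has these two properties, by (5) and H2. Hence the minimizer is unique, and it equals $\mathbf{s}$ exactly when $\|\mathbf{s}\|_0\le n-1$. ■
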